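\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eng}{\mathcal{E}}

\title{Work Extraction from Individual Sequences in Finite Time\\ by Single--Flip Information Engines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Merhav showed that, given unlimited time, cascades of autonomous ratchets extract $kT[\ln\alpha-\bar H(x)]$ per symbol from an individual sequence $x$, where $\alpha$ is the alphabet size and $\bar H(x)$ is the asymptotic block entropy of $x$. We ask which sequences are slow to release this work. Energy levels may still couple all the cells of a segment, but a jump changes at most one cell, each such change has rate at most $1$, and a cell spends time at most $\tau$ in the entire cascade. For every $\tau$, the largest loss over all sequences is exactly $kT\ln(\alpha/\alpha_\tau)$ per symbol, where $\alpha_\tau$ is an explicit effective alphabet size, and it is incurred precisely when $\bar H(x)=0$. Memoryless engines recover at least the fraction $1-8/[\tau\ln(\alpha+1)]$ of the fuel value of every sequence, and their optimal loss is of exact order $1/\tau$ on every compressible one. For each $\tau$, one sequence of engines, independent of $x$, approaches the best memoryless performance on every $x$. Finally, no sequence yields more than $kT\ln\alpha_\tau$ per symbol, and memoryless engines approach this value if and only if $x$ has zero equivocation across a symmetric channel determined by $\tau$.
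\end{abstract}

\section{Introduction}

An information ratchet \cite{MJ12} turns heat into work by randomizing a tape. Merhav \cite{M26} studied cascades of such ratchets when the tape carries an individual sequence $x$ over an alphabet $\X$ of size $\alpha$. He proved that the work per symbol, in units of $kT$, is at best
\begin{equation}\label{eq:C}
C(x)=\ln\alpha-\bar H(x),
\end{equation}
and that engines which do not depend on $x$ approach this value. Each stage of these engines holds a long segment of the tape until the segment has relaxed. As noted in \cite[Section~9]{M26}, the time this takes grows with the segment length, and the power may vanish.

This suggests a question about the sequences themselves: \emph{which tapes are slow fuels?} One might expect the answer to be those whose structure is hard to see. Suppose that the redundancy of $x$ lies in parity checks, or in nonlinear constraints, on very many cells. An energy landscape adapted to $x$ is then rugged, and a device that changes one cell at a time may relax in it extremely slowly. So it is conceivable that, whatever time is allowed, some tapes keep almost all of their fuel.

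We show that this does not happen, and that the largest loss is incurred by the simplest tapes. We keep the engines of \cite{M26}, with arbitrary energy levels and any number of stages, and add a kinetic restriction: cells change one at a time, at rates at most $1$, and the interaction times of all the stages add up to at most $\tau$. Let $C_\tau(x)$ be the resulting work capacity of memoryless engines, and $C^*_\tau(x)$ that of engines with finite memory. Define $w$, $\lambda$ and $\alpha_\tau$ by
\begin{equation}\label{eq:def}
\tau=2w-\ln(1+w),\qquad \lambda(\tau)=\ln\Bigl(1+\frac1w\Bigr)+\frac1{1+w},\qquad \alpha_\tau=1+(\alpha-1)e^{-\lambda(\tau)}.
\end{equation}
We prove the following for every $\tau>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The exact worst--case loss (Theorem~\ref{thm:cap}). For every $x$,
\[
\ln\alpha_\tau-\bar H(x)\le C_\tau(x)\le C^*_\tau(x)\le\ln\alpha_\tau .
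\]
With or without memory, the largest loss relative to \eqref{eq:C} is therefore $\ln(\alpha/\alpha_\tau)$. It is incurred if and only if $\bar H(x)=0$, for example by the blank tape.
\item A uniform efficiency (Theorem~\ref{thm:eff}). For every $x$, we have $C_\tau(x)\ge(1-K_\alpha/\tau)C(x)$, where $K_\alpha\le8/\ln(\alpha+1)$. This holds however small $C(x)$ is, and however long the blocks that reveal it. If $C(x)>0$, then $C(x)-C_\tau(x)$ is of exact order $1/\tau$ as $\tau\to\infty$.
\item Universality at no cost in time (Theorem~\ref{thm:univ}). One sequence of memoryless engines, all subject to the same time limit $\tau$, approaches $C_\tau(x)$ for every $x$. In particular, universal engines can operate at a power proportional to $C(x)$.
\item A characterization of the best fuels (Theorem~\ref{thm:dec}). We have $C_\tau(x)=\ln\alpha_\tau$ if and only if $x$ has zero equivocation across the symmetric channel that preserves a symbol with probability $1/\alpha_\tau$. Unlike $C(x)$, the capacity $C_\tau(x)$ is not determined by the compressibility of $x$ (Corollary~\ref{cor:two}).
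\end{enumerate}
We do not obtain a closed form of $C_\tau(x)$ for a general $x$, and $K_\alpha$ is shown to be optimal only asymptotically, as $\alpha\to\infty$.

In \cite{M26}, engines correspond to source codes. The time limit adds a correspondence with channel codes. A tape made of the codewords of a good code for the above channel yields almost as much work as a blank tape. Conversely, the transition rates of any memoryless engine that extracts almost that much define a decoder.

Sections~\ref{sec:prelim} and~\ref{sec:model} set up the notation and the model. Section~\ref{sec:conv} contains the converse bounds and Section~\ref{sec:ach} the constructions, and the two are put together in Section~\ref{sec:cap}. Section~\ref{sec:univ} deals with universality, Section~\ref{sec:dec} with channel codes, and Section~\ref{sec:disc} with numerical values and open questions. Three lemmas are proved in the appendices.

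\subsection{Related work}

\paragraph{Finite--time control of a few cells.} Optimal finite--time protocols for a two--level system were found in \cite{EKLV10,DBE13}, and the single--cell calculation behind \eqref{eq:def} is of the same kind, for a different rate law. The finite--time behavior of a specific autonomous ratchet is analyzed in \cite{CCM26}. Our concern is with bounds that are uniform in the number of interacting cells and in their joint distribution.

\paragraph{Dissipation and optimal transport.} Dechant \cite{D22} expressed the least entropy production of a jump process, for a given \emph{mean number of jumps}, through the Wasserstein distance on the transition graph; see also \cite{VS23}. His optimal energy is a logarithm of the current distribution plus a multiple of a Kantorovich potential, and we borrow this form in \eqref{eq:energy}. A bound on the mean number of jumps permits arbitrarily large rates out of improbable states, so these results do not supply engines with bounded rates. Under other kinetic constraints, optimal driving may violate detailed balance \cite{RS21,MD26}. The main step here is to obtain bounded rates and detailed balance together, for every input distribution.

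\paragraph{Collective effects.} Rolandi, Abiuso and Perarnau--Llobet \cite{RAP23} showed that interactions can make the dissipation of slow driving sublinear in the number of spins, assuming that the whole system relaxes on a single time scale. Theorem~\ref{thm:conv} shows that, with single flips at bounded rates, interactions give no advantage at all on a blank tape.

\paragraph{Transport on product spaces.} Interpolating a coupling by switching coordinates independently is a known device \cite{GRST14}, and so is selecting a coupling of maximal entropy among the optimal ones \cite{L16,S20}. Our efficiency bound resembles Talagrand's transport inequality, and its second half follows the heat--flow argument of Otto and Villani \cite{OV00}. Erbar and Maas \cite{EM12} proved such an inequality on the hypercube, for a metric in which the mobility of an edge is the logarithmic mean of the probabilities at its ends. Near equilibrium, bounded rates provide only the minimum of these probabilities, which can be smaller by an unbounded factor.

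\paragraph{Universality.} The universal schemes of \cite{M26} for individual sequences, and of \cite{WT25} for independent copies of a quantum state, are not subject to a time limit.

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural, $\alpha\ge2$, and energy and work are measured in units of $kT$. We use the usual information measures \cite{CT06}. The Hamming distance is denoted by $d$, and two strings at distance $1$ are \emph{neighbors}. A dot denotes a time derivative. For a distribution $P$ on $\X^m$, its \emph{fuel value} is
\[
G(P)=m\ln\alpha-H(P).
\]

\paragraph{Empirical entropies.} For $N$ a multiple of $m$, let $\hat P_m$ be the empirical distribution of the $N/m$ non--overlapping $m$--blocks of $x^N$. Limits in $N$ are always taken along such multiples. As in \cite{M26}, $\bar H(x)=\inf_m\limsup_NH(\hat P_m)/m$. We use \eqref{eq:C}, which is \cite[Theorem~3]{M26}, only as the benchmark for our bounds.

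\paragraph{The function $\lambda$.} The map $w\mapsto2w-\ln(1+w)$ is an increasing bijection of $(0,\infty)$, so \eqref{eq:def} defines $w(t)$ and $\lambda(t)$ for all $t>0$. The following facts are verified in Appendix~\ref{app:calc}.

\begin{Lemma}\label{lem:calc}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\dot\lambda<0$, and $t\lambda(t)\to0$ as $t\to0$. For all $r>-1$,
\begin{equation}\label{eq:tangent}
r\ln(1+r)\ge\lambda(t)r+\dot\lambda(t),
\end{equation}
with equality at $r=1/w(t)$.
\item On $[0,\tau]$, the schedule
\[
\theta(t)=\frac{w(t)[1+w(t)]}{w(\tau)[1+w(\tau)]}
\]
increases from $0$ to $1$ and satisfies $\dot\theta/\theta=1/w(t)$, as well as
\begin{equation}\label{eq:sched}
\theta+\dot\theta<e^{\lambda(\tau)},\qquad \int_0^\tau\dot\theta\ln\bigl(1+\dot\theta/\theta\bigr)\,dt=\lambda(\tau).
\end{equation}
\item We have $\lambda(\tau)\le4/\tau$, and $\tau\lambda(\tau)\to4$ as $\tau\to\infty$.
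\end{enumerate}
\end{Lemma}

\paragraph{Equivocation.} Let $\Gamma_\tau$ be the memoryless channel on $\X$ that outputs its input letter with probability $1/\alpha_\tau$, and each other letter with probability $e^{-\lambda(\tau)}/\alpha_\tau$. If $U\sim P$ is sent through it and $V$ is received, we write $H(P|\Gamma_\tau)=H(U|V)$. The \emph{equivocation} of $x$ is
\begin{equation}
\bar H(x|\Gamma_\tau)=\inf_m\limsup_{N\to\infty}\frac{H(\hat P_m|\Gamma_\tau)}m\le\bar H(x).
\end{equation}

\section{System Model}\label{sec:model}

\paragraph{Engines.} We recall the model of \cite{M26}. The tape is cut into segments of $m$ cells, and every segment visits stages $1,\ldots,L$ in turn. Stage $r$ has $s_r$ ratchet states, and it keeps its state from one segment to the next. In a \emph{cycle}, the content $\xi$ of the segment and the ratchet state $\sigma$ evolve for a time $\tau_r$ as a Markov jump process. Its rates $M_r$ satisfy detailed balance with respect to fixed energy levels $E_r(\xi,\sigma)$. The work of the cycle is the final energy minus the initial energy. Passing from one cycle to the next costs neither energy nor time. We write $\langle W_N\rangle$ for the expected total work on the first $N$ cells.

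\paragraph{The kinetic restriction.} Let $\Eng_\tau(m,s)$ consist of the engines with segment length $m$, any number $L$ of stages, $s_1\cdots s_L\le s$ and $\tau_1+\cdots+\tau_L\le\tau$, whose rates satisfy
\begin{equation}\label{eq:kin}
\sum_{\sigma'}M_r[(\xi,\sigma)\to(\xi',\sigma')]\le\begin{cases}1,&d(\xi,\xi')=1,\\0,&d(\xi,\xi')\ge2.\end{cases}
\end{equation}
Jumps of the ratchet state alone may be arbitrarily fast. The single--flip Arrhenius rates of \cite[eq.~(3.2)]{M26} satisfy \eqref{eq:kin} when their prefactor is the unit of rate. For memoryless stages, these are all the admissible rates, provided that infinite barriers are allowed. Infinite barriers are only a convenience. Mixing the rates of a memoryless engine with a small multiple of the Metropolis rates removes them, and changes the work per segment by as little as desired.

\begin{Definition}[Finite--time work capacity]
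\[
C_\tau(x)=\sup_m\ \liminf_{N\to\infty}\ \sup_{\Eng_\tau(m,1)}\frac{\langle W_N\rangle}N,\qquad
C^*_\tau(x)=\sup_{m,s}\ \liminf_{N\to\infty}\ \sup_{\Eng_\tau(m,s)}\frac{\langle W_N\rangle}N.
\]
\end{Definition}

Let $W_e(b)$ be the expected work of a memoryless engine $e$ on one segment with content $b$, and put
\[
F_\tau(P)=\sup_{e\in\Eng_\tau(m,1)}\sum_bP(b)W_e(b).
\]
This function is convex, and it is nonnegative because an engine may be idle. Since the work of a memoryless engine is additive over segments,
\begin{equation}\label{eq:fm}
C_\tau(x)=\sup_mf_m(x),\qquad f_m(x)=\liminf_{N\to\infty}\frac{F_\tau(\hat P_m)}m.
\end{equation}
Running $j$ copies of an engine side by side shows that $f_{jm}(x)\ge f_m(x)$.

\paragraph{Protocols.} A segment that passes through many short stages sees a slowly changing landscape. A \emph{protocol} of duration $\tau$ is a piecewise continuous family $(E_t,M_t)$, $0<t\le\tau$, of energies and rates on $\X^m$. The rates must satisfy detailed balance and \eqref{eq:kin}, and $\max_z|E_t(z)|$ must be integrable. If $\mu_t$ is the law of the segment, the work of the protocol is
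\begin{equation}\label{eq:work}
\int_0^\tau\sum_{z,z'}\mu_t(z)M_t[z\to z']\,[E_t(z')-E_t(z)]\,dt.
\end{equation}
Protocols are limits of cascades with fixed energy levels, and so they need no external driving (Appendix~\ref{app:prot}):

\begin{Lemma}\label{lem:prot}
The work of a protocol of duration $\tau$, started from $P$, is at most $F_\tau(P)$.
\end{Lemma}

\section{The Converse Bounds}\label{sec:conv}

\subsection{The entropy balance}

Take an engine in $\Eng_\tau(m,s)$ and a possibly random input $X^N$. After adding an idle stage, we may assume that $\sum_r\tau_r=\tau$. Run the cycles one after another, and let $\mu_t$ be the joint law of all $N$ cells and all the ratchet states. For a pair $\{\zeta,\zeta'\}$ of configurations connected by positive rates, let
\[
A=\mu_t(\zeta)M[\zeta\to\zeta'],\qquad B=\mu_t(\zeta')M[\zeta'\to\zeta].
\]
In the interior of a cycle, $A$ and $B$ are both positive or both zero, and pairs of the latter kind are omitted. The pair contributes $(A-B)\ln[\mu_t(\zeta)/\mu_t(\zeta')]$ to the rate of change of the entropy. By detailed balance, it contributes $(A-B)\ln(M[\zeta'\to\zeta]/M[\zeta\to\zeta'])$ to the rate of work. Therefore
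\begin{equation}\label{eq:balance}
\langle W_N\rangle=H(\mu_{\rm end})-H(\mu_0)-\Sigma,\qquad \Sigma=\int\sum_{\rm pairs}(A-B)\ln\frac AB\,dt.
\end{equation}

\subsection{Cells with a deterministic content}

Suppose that cell $n$ initially holds a known letter $x_n$. Count time only while this cell is inside a stage, so that its clock runs over $[0,\tau]$, and let $u(t)$ be the probability that it no longer holds $x_n$. Consider the pairs in which the cell holds $x_n$ in $\zeta$ and another letter in $\zeta'$. Let $A_n$ and $B_n$ be the sums of $A$ and $B$ over these pairs. Then $\dot u=A_n-B_n$, and \eqref{eq:kin} gives $B_n\le u$. By the log--sum inequality, these pairs contribute to the integrand of $\Sigma$ at least
\[
\dot u\ln\Bigl(1+\frac{\dot u}{B_n}\Bigr)\ge\dot u\ln\Bigl(1+\frac{\dot u}u\Bigr)\ge\lambda\dot u+\dot\lambda u.
\]
The first inequality holds because $\dot u\ln(1+\dot u/B)$ is non--increasing in $B$, for either sign of $\dot u$. The second is \eqref{eq:tangent} with $r=\dot u/u$. If $B_n=0$, then $\dot u=0$, and the final bound holds because $\dot\lambda<0$.

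Since $u(t)\le(\alpha-1)t$, we have $\lambda(t)u(t)\to0$ as $t\to0$. Integration shows that the cell contributes at least $\lambda(\tau)u(\tau)$ to $\Sigma$. On the other hand, if $Y_n$ is its final content, then
\[
H(Y_n)-\lambda(\tau)u(\tau)=\ln\alpha_\tau-D\bigl(P_{Y_n}\|\Gamma_\tau(\cdot|x_n)\bigr)\le\ln\alpha_\tau .
\]
A jump changes at most one cell, so different cells use disjoint sets of pairs. Inserting $H(\mu_{\rm end})\le\sum_nH(Y_n)+\ln s$ and $H(\mu_0)\ge H(X^N)$ in \eqref{eq:balance}, we arrive at the following bound.

\begin{Theorem}[Converse]\label{thm:conv}
If $N_0$ of the cells of the input $X^N$ are deterministic, then every engine in $\Eng_\tau(m,s)$ satisfies
\begin{equation}\label{eq:conv}
\langle W_N\rangle\le N_0\ln\alpha_\tau+(N-N_0)\ln\alpha-H(X^N)+\ln s.
\end{equation}
In particular, $\langle W_N\rangle\le N\ln\alpha_\tau+\ln s$ for every individual sequence.
\end{Theorem}

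\subsection{A loss for every compressible input}

Now let the engine be memoryless, and let the input be one segment with law $P$. We use a Cauchy--Schwarz argument of the kind found in \cite{SST16}. Orient each pair so that the energy difference $\Delta=E(\zeta')-E(\zeta)$ is nonnegative. Then $A\le\mu_t(\zeta)e^{-\Delta}$, and since $\Delta^2e^{-\Delta}\le4/e^2$,
\[
\sum_{\rm pairs}A\Delta^2\le4m(\alpha-1)/e^2.
\]
Only pairs with $A>B$ contribute positively to the rate of work $\sum(A-B)\Delta$, and for them $(A-B)^2/A\le(A-B)\ln(A/B)$. So if the expected work $W$ is nonnegative, the Cauchy--Schwarz inequality over pairs and time gives $W^2\le4m(\alpha-1)\tau\Sigma/e^2$. By \eqref{eq:balance}, $\Sigma\le G(P)-W$. Hence
\begin{equation}\label{eq:quad}
\frac{F_\tau(P)}m+\frac{e^2}{4(\alpha-1)\tau}\Bigl[\frac{F_\tau(P)}m\Bigr]^2\le\frac{G(P)}m.
\end{equation}

\section{Achievability}\label{sec:ach}

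\subsection{The idea: transport without relaxation}

Our stages do not wait for equilibrium. We prescribe a path of distributions, together with a probability flux that generates it, and obtain the rates by dividing fluxes by probabilities. Three conditions have to be met. The flux along an edge must be small compared with the probability at its origin, which bounds the forward rate. It must be small compared with the probability at its destination, which allows a backward flux large enough to keep the dissipation low. Finally, the ratios of the rates must come from an energy function.

All three conditions follow from one variational problem, in which the entropy of the output is maximized at a price $\kappa$ per altered cell. Its solution also leaves a smooth distribution, whose remaining fuel can be extracted by adding independent noise.

\subsection{The coupling}

Fix a distribution $P$ on $\X^m$ and a number $\kappa>0$. Among the joint laws of pairs $(U,V)$ with $U\sim P$ and $V\in\X^m$, consider those that maximize
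\begin{equation}\label{eq:obj}
H(V)-\kappa\,\E\,d(U,V).
\end{equation}
They form a compact set. Let $\pi$ be a member of this set with the largest $H(U,V)$, and let $Q$ be its second marginal.

\begin{Lemma}\label{lem:coup}
The distribution $Q$ has full support, and:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|\ln Q(b)-\ln Q(b')|\le\kappa\,d(b,b')$ for all $b,b'$;
\item if $\pi(a,b)>0$, then $\ln Q$ drops by exactly $\kappa$ at every step of every shortest path from $a$ to $b$;
\item if $b_i\ne a_i$, and $b'$ is obtained from $b$ by resetting cell $i$ to $a_i$, then $\pi(a,b)\le e^{-\kappa}\pi(a,b')$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\pi(a,b)>0$, and let $b'$ be arbitrary. Moving a small mass from $(a,b)$ to $(a,b')$ cannot increase \eqref{eq:obj}. The derivative of this operation would be $+\infty$ if $Q(b')=0$. So $Q(b')>0$, and
\begin{equation}\label{eq:kkt}
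\ln Q(b)+\kappa\,d(a,b)\le\ln Q(b')+\kappa\,d(a,b').
\end{equation}
Every $b$ has some $a$ with $\pi(a,b)>0$, so (a) follows from the triangle inequality. Taking $b'=a$ in \eqref{eq:kkt} gives $\ln Q(a)-\ln Q(b)\ge\kappa\,d(a,b)$. By (a), no step drops by more than $\kappa$, which proves (b).

For (c), we may assume that $\pi(a,b)>0$. Then $Q(b)=e^{-\kappa}Q(b')$ by (b), so the claim is that $\pi(a|b)\le\pi(a|b')$. If it fails, there is some $a'\ne a$ with $\pi(a'|b')>\pi(a'|b)$. Move equal small masses from $(a,b)$ to $(a,b')$ and from $(a',b')$ to $(a',b)$. Both marginals are preserved. The first move shortens a distance by $1$ and the second lengthens one by at most $1$, so \eqref{eq:obj} remains maximal. But the derivative of $H(U,V)$ is
\[
\ln\frac{\pi(a|b)\,\pi(a'|b')}{\pi(a|b')\,\pi(a'|b)}\in(0,\infty],
\]
contrary to the choice of $\pi$.
\end{proof}

\subsection{The transport protocol}

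Assume that $\kappa\ge\lambda(\tau)$. Draw $(U,V)\sim\pi$, and form $Z$ by setting $Z_i=V_i$ with probability $\theta$ and $Z_i=U_i$ otherwise, independently for each cell. Let $P_\theta$ be the law of $Z$. Then $P_0=P$, $P_1=Q$, and $P_\theta\ge\theta^mQ$. For neighbors $z,z'$ that differ in cell $i$, put
\[
J_\theta(z,z')=\Pr\{U_i=z_i,\ V_i=z'_i,\ Z_j=z_j\text{ for all }j\ne i\}.
\]
Differentiating $P_\theta(z)=\E\prod_i[(1-\theta)1\{U_i=z_i\}+\theta1\{V_i=z_i\}]$ gives the first of the identities
\begin{equation}\label{eq:cont}
\frac{dP_\theta(z)}{d\theta}=\sum_{z'}[J_\theta(z',z)-J_\theta(z,z')],\qquad \sum_{z,z'}J_\theta(z,z')=\E\,d(U,V),
\end{equation}
and the second is immediate from the definition.

\emph{Three properties of the flux.} If $J_\theta(z,z')>0$, then $z,z'$ are consecutive points of a shortest path from some $a$ to some $b$ with $\pi(a,b)>0$. Lemma~\ref{lem:coup}(b) then gives
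\begin{equation}\label{eq:drop}
\ln Q(z)-\ln Q(z')=\kappa,
\end{equation}
and in particular $J_\theta(z',z)=0$. The other two properties are
\begin{equation}\label{eq:two}
\theta J_\theta(z,z')\le P_\theta(z'),\qquad J_\theta(z,z')\le e^{-\kappa}P_\theta(z).
\end{equation}
The first holds because $\theta J_\theta(z,z')=\Pr\{Z=z',\,U_i=z_i\}$. For the second, apply Lemma~\ref{lem:coup}(c) to each pair $(a,b)$ with $a_i=z_i$ and $b_i=z'_i$. Resetting $b_i$ is one--to--one on these pairs and does not affect the other cells of $Z$. Thus
\[
J_\theta(z,z')\le e^{-\kappa}\Pr\{U_i=V_i=z_i,\ Z_j=z_j\text{ for all }j\ne i\}\le e^{-\kappa}P_\theta(z).
\]

\emph{Rates and energies.} With the schedule $\theta=\theta(t)$ of Lemma~\ref{lem:calc}(b), let
\begin{align}
M_t[z\to z']&=\frac{(\theta+\dot\theta)J_\theta(z,z')+\theta J_\theta(z',z)}{P_\theta(z)},\label{eq:rates}\\
E_t(z)&=-\ln P_\theta(z)+\frac1\kappa\ln\Bigl(1+\frac{\dot\theta}\theta\Bigr)\ln Q(z).\label{eq:energy}
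\end{align}
At most one term of the numerator in \eqref{eq:rates} is nonzero. By \eqref{eq:two} and \eqref{eq:sched}, every rate is therefore at most $1$. If $J_\theta(z,z')>0$, then by \eqref{eq:drop},
\[
E_t(z')-E_t(z)=\ln\frac{P_\theta(z)}{P_\theta(z')}-\ln\Bigl(1+\frac{\dot\theta}\theta\Bigr)=\ln\frac{M_t[z'\to z]}{M_t[z\to z']},
\]
which is detailed balance. Since $t/2\le w(t)\le t$, the energies are $O(1+|\ln t|)$, and so they are integrable. Thus $(E_t,M_t)$ is a protocol.

\emph{The work.} Under $P_\theta$, the net flux along an edge with $J_\theta(z,z')>0$ is $\dot\theta J_\theta(z,z')$. By \eqref{eq:cont}, $P_{\theta(t)}$ solves the master equation, and the rate of work is
\[
\sum_{z,z'}\dot\theta J_\theta(z,z')[E_t(z')-E_t(z)]=\frac d{dt}H(P_\theta)-\dot\theta\ln\Bigl(1+\frac{\dot\theta}\theta\Bigr)\E\,d(U,V).
\]
Integrating with the help of \eqref{eq:sched}, we obtain:

\begin{Lemma}[Transport]\label{lem:trans}
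If $\kappa\ge\lambda(\tau)$, there is a protocol of duration $\tau$ that takes $P$ to $Q$ and whose work is $H(Q)-H(P)-\lambda(\tau)\,\E\,d(U,V)$.
\end{Lemma}

\subsection{The noise protocol}

\begin{Lemma}[Smooth distributions]\label{lem:noise}
Let $Q(z)\le e^\kappa Q(z')$ for all neighbors $z,z'$, and let $c_\kappa=(e^\kappa-1)/(\alpha\kappa)$. There is a protocol of duration $\tau$ whose work, starting from $Q$, is at least $(1+2c_\kappa/\tau)^{-2}G(Q)$.
\end{Lemma}

\begin{proof}
Put $t_*=\tau+2c_\kappa$, $\gamma(t)=2/(t_*-t)$ and $\epsilon(t)=c_\kappa\gamma(t)$, so that $\epsilon$ increases to $\epsilon(\tau)=1$. Let $R_t$ be obtained from $V\sim Q$ by replacing each cell, independently and at rate $\gamma(t)$, with a uniformly random letter. A cell is untouched at time $t$ with probability $(1-t/t_*)^2$. Condition on the set $S$ of untouched cells, and use $H(V_S)\ge\sum_{i\in S}H(V_i|V^{i-1})$. This gives
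\begin{equation}\label{eq:decay}
G(R_t)\le(1-t/t_*)^2G(Q).
\end{equation}
If $\X$ is identified with $\mathbb{Z}_\alpha$, then $R_t$ is a mixture of translates of $Q$, so it inherits the bound $e^\kappa$ on the ratios at neighbors.

Take $E_t=-(1-\epsilon)\ln R_t$. For neighbors with $\Delta=\ln[R_t(z)/R_t(z')]\in[0,\kappa]$, take
\[
M_t[z'\to z]=\frac\gamma\alpha\cdot\frac{e^\Delta-1}{e^{\epsilon\Delta}-1},\qquad M_t[z\to z']=e^{-(1-\epsilon)\Delta}M_t[z'\to z],
\]
extended to $\Delta=0$ by continuity. Detailed balance holds. Both rates are at most $\gamma c_\kappa/\epsilon=1$, because $e^{\epsilon\Delta}-1\ge\epsilon\Delta$ and $(e^\Delta-1)/\Delta$ is increasing. Under $R_t$, the net flux from $z$ to $z'$ is $(\gamma/\alpha)[R_t(z)-R_t(z')]$, which is the flux of the noise. So the law of the segment is $R_t$, and the rate of work is $(1-\epsilon)\,dH(R_t)/dt$. Integrating by parts and using \eqref{eq:decay}, the work is
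\[
[1-\epsilon(0)]G(Q)-\int_0^\tau G(R_t)\,\dot\epsilon\,dt\ge\Bigl(\frac\tau{t_*}-\frac{2c_\kappa\tau}{t_*^2}\Bigr)G(Q)=\frac{\tau^2}{t_*^2}\,G(Q).\qedhere
\]
\end{proof}

\subsection{The achievability theorem}

Define
\begin{equation}\label{eq:K}
K_\alpha=\min_{\kappa>0}\Bigl(\frac4\kappa+4c_\kappa\Bigr).
\end{equation}
The choice $\kappa=\ln(\alpha+1)$ shows that $K_\alpha\le8/\ln(\alpha+1)$.

\begin{Theorem}[Achievability]\label{thm:ach}
For every $m$, every distribution $P$ on $\X^m$ and every $\tau>0$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $F_\tau(P)\ge m\ln\alpha_\tau-H(P|\Gamma_\tau)$;
\item $F_\tau(P)\ge\eta_\tau G(P)$, where $\eta_\tau$ depends only on $\alpha$ and $\tau$, is positive, and is at least $1-K_\alpha/\tau$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Take $\kappa=\lambda(\tau)$. By Lemmas~\ref{lem:prot} and~\ref{lem:trans}, $F_\tau(P)+H(P)$ is at least the maximum of \eqref{eq:obj}. One candidate in that maximization is the output $V$ of $\Gamma_\tau$. For it, $H(V|U)=m\ln\alpha_\tau+\lambda(\tau)\E\,d(U,V)$, so \eqref{eq:obj} equals $m\ln\alpha_\tau+I(U;V)$.

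(b) Run the transport protocol for a time $\tau_1$, with some $\kappa\ge\lambda(\tau_1)$. By Lemma~\ref{lem:coup}(a), it can be followed by the noise protocol, for the time $\tau_2=\tau-\tau_1$. Since $V=U$ is a candidate in \eqref{eq:obj}, we have $\kappa\,\E\,d(U,V)\le H(Q)-H(P)$. The total work is therefore at least
\[
\Bigl[1-\frac{\lambda(\tau_1)}\kappa\Bigr][H(Q)-H(P)]+\Bigl(1+\frac{2c_\kappa}{\tau_2}\Bigr)^{-2}G(Q).
\]
The quantities $H(Q)-H(P)$ and $G(Q)$ are nonnegative, and their sum is $G(P)$. With $\tau_1=\tau/2$ and $\kappa=2\lambda(\tau/2)$, both coefficients are positive. If $\tau\ge K_\alpha$, take instead the minimizer $\kappa$ of \eqref{eq:K}, with $\tau_1=4\tau/(\kappa K_\alpha)$ and $\tau_2=4c_\kappa\tau/K_\alpha$. Then $\lambda(\tau_1)\le4/\tau_1=\kappa K_\alpha/\tau\le\kappa$, and both coefficients are at least $1-K_\alpha/\tau$.
\end{proof}

\section{The Finite--Time Work Capacity}\label{sec:cap}

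\begin{Theorem}[The worst--case loss]\label{thm:cap}
For every $x$ and every $\tau>0$,
\begin{equation}\label{eq:chain}
\ln\alpha_\tau-\bar H(x)\le\ln\alpha_\tau-\bar H(x|\Gamma_\tau)\le C_\tau(x)\le C^*_\tau(x)\le\ln\alpha_\tau .
\end{equation}
Consequently,
\[
\max_x[C(x)-C_\tau(x)]=\max_x[C(x)-C^*_\tau(x)]=\ln\frac\alpha{\alpha_\tau},
\]
and each maximum is attained if and only if $\bar H(x)=0$.
\end{Theorem}

\begin{proof}
The second inequality in \eqref{eq:chain} follows from \eqref{eq:fm} and Theorem~\ref{thm:ach}(a), and the last one from Theorem~\ref{thm:conv}. Both losses are thus at most $\ln(\alpha/\alpha_\tau)$, with equality if $\bar H(x)=0$.

It remains to show that the first inequality is strict when $h=\bar H(x)>0$. For a single letter, the mutual information across $\Gamma_\tau$ is positive on the compact set of input laws whose entropy is at least $h/2$. Hence there is a $c\in(0,1)$ such that it is at least $c(H-h/2)$ for every input law, where $H$ is the entropy of that law. For a block $U$ with output $V$,
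\[
I(U;V)\ge\sum_{i=1}^mI(U_i;V_i|U^{i-1})\ge c\,[H(U)-mh/2].
\]
It follows that $\bar H(x|\Gamma_\tau)\le(1-c)h+ch/2<h$.
\end{proof}

The leftmost bound in \eqref{eq:chain} is negative when $C(x)$ is small. Such sequences are covered by the next result.

\begin{Theorem}[Uniform efficiency]\label{thm:eff}
For every $x$ and every $\tau>0$, we have $C_\tau(x)\ge\eta_\tau C(x)$, and
\begin{equation}\label{eq:eff}
\frac{e^2\,C_\tau(x)^2}{4(\alpha-1)\tau}\le C(x)-C_\tau(x)\le\frac{K_\alpha}\tau\,C(x).
\end{equation}
No constant smaller than $4(1-1/\alpha)/\ln\alpha$ can replace $K_\alpha$, and the ratio of these two numbers tends to $1$ as $\alpha\to\infty$.
\end{Theorem}

\begin{proof}
Apply Theorem~\ref{thm:ach}(b) and \eqref{eq:quad} to $\hat P_m$, and use \eqref{eq:fm} together with $C(x)=\sup_m\liminf_NG(\hat P_m)/m$. For the blank tape, $C(x)=\ln\alpha$, and the loss is $\ln(\alpha/\alpha_\tau)$. By Lemma~\ref{lem:calc}(c), this is asymptotic to $4(1-1/\alpha)/\tau$ as $\tau\to\infty$. Finally, $\kappa=\ln(\alpha/\ln\alpha)$ in \eqref{eq:K} gives $K_\alpha\le[4+o(1)]/\ln\alpha$.
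\end{proof}

\section{Universal Engines}\label{sec:univ}

The engines of Section~\ref{sec:ach} are designed for a given distribution. A universal engine must find out which design suits a segment and pass this information to later stages, quickly and without memory. It can do so by writing on the tape. Each cell is slow, but the sum of $n$ cells modulo $\alpha$ can be changed by any one of them, and so it is $n$ times faster.

\begin{Theorem}[Universal engines]\label{thm:univ}
For every $\tau>0$ there are engines $\mathcal{U}_j\in\Eng_\tau(m_j,1)$, $j=1,2,\ldots$, which do not depend on $x$, such that for every $x$,
\[
\lim_{j\to\infty}\ \liminf_{N\to\infty}\frac{\langle W_N(\mathcal{U}_j)\rangle}N=C_\tau(x).
\]
\end{Theorem}

\begin{proof}
Fix a block length $p$ and $\varepsilon>0$.

\emph{A finite list of designs.} For each distribution $P$ on $\X^p$, choose an engine whose work on $P$ exceeds $F_\tau(P)-\varepsilon$. By continuity in the interaction times, its total time can be taken strictly smaller than $\tau$. Given $\delta>0$, every $P'$ sufficiently close to $P$ is of the form $(1-\delta)P+\delta R$ for some distribution $R$. Convexity then gives $F_\tau(P')\le F_\tau(P)+\delta p\ln\alpha$. So the chosen engine is within $2\varepsilon$ of the optimum on a neighborhood of $P$. By compactness, a finite list of engines contains, for every $P$, one that is within $2\varepsilon$ of the optimum.

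Index the list by $\mathbb{Z}_\alpha^\ell$ for some $\ell$, allowing repetitions, and let $W_{\max}$ bound $|W_e(b)|$ over the list. After subdividing stages and adding idle ones, all the engines in the list have the same interaction times, with sum $\tau-t_0$ for some $t_0>0$.

\emph{Writing the label.} A segment of the new engine consists of $q$ data blocks of length $p$ and of $\ell$ groups of $n$ cells, where $p$ divides $n$. Thus $m=qp+\ell n$. The \emph{label} of the segment is the vector of the $\ell$ group sums modulo $\alpha$. Its \emph{target} is the index of the first listed engine that has the largest total expected work on its data blocks.

The first stage lasts for the time $t_0$ and leaves the data blocks frozen. Its energy is $\Lambda$ times the Hamming distance between the label and the target, and the cells of the groups have Metropolis rates. A wrong digit of the label is corrected at rate $n$, and a correct digit is spoiled at rate $(\alpha-1)ne^{-\Lambda}$. Whatever the input, the final label differs from the target with probability at most
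\[
\varepsilon'=\ell\bigl(e^{-nt_0}+\alpha e^{-\Lambda}\bigr).
\]
The work of this stage is at least $-\ell\Lambda$.

\emph{Using the label.} In the remaining stages, the groups are frozen. Every data block is given the rates of the engine named by the label, and the energy is the sum of the energies of the blocks. The resulting cascade belongs to $\Eng_\tau(m,1)$.

Let $e$ be a listed engine that is within $2\varepsilon$ of the optimum for the empirical distribution $\hat P_p$ of $x^N$. On the data blocks of each segment, the target does at least as well as $e$. Accounting for wrong labels, for the first stage, and for the $\ell n/p$ blocks that carry the label, we get
\[
\frac{\langle W_N\rangle}N\ge\frac{F_\tau(\hat P_p)-2\varepsilon}p-\frac{2qW_{\max}\varepsilon'+\ell\Lambda+W_{\max}\ell n/p}m.
\]
Choose $n$ and $\Lambda$ so that $W_{\max}\varepsilon'\le\varepsilon$, and then choose $q$ large. The right--hand side is then at least $F_\tau(\hat P_p)/p-5\varepsilon$, for every $x$ and every multiple $N$ of $m$.

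\emph{Conclusion.} Let $\mathcal{U}_j$ be this engine for $p=j!$ and $\varepsilon=1/j$. The lower limit of its work per symbol lies between $f_{j!}(x)-5/j$ and $C_\tau(x)$. Since $f_m(x)$ is non--decreasing along multiples, $f_{j!}(x)\to C_\tau(x)$.
\end{proof}

\section{Engines and Channel Codes}\label{sec:dec}

By Theorem~\ref{thm:ach}(a), a small equivocation suffices for a work close to $m\ln\alpha_\tau$. It is also necessary. The reason is that, in a nearly optimal engine, most cells return to their original letters faster than they leave them. The rates depend only on the current content of the segment, so comparing them reveals most of the input. Appendix~\ref{app:dec} turns this observation into the following lemma.

\begin{Lemma}[Engines are decoders]\label{lem:dec}
There is a function $\omega$, depending only on $\alpha$ and $\tau$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that for every $m$ and every $P$ on $\X^m$,
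\[
F_\tau(P)>m(\ln\alpha_\tau-\varepsilon)\quad\Longrightarrow\quad H(P|\Gamma_\tau)\le m\,\omega(\varepsilon).
\]
\end{Lemma}

\begin{Theorem}[The best fuels]\label{thm:dec}
For every $x$ and every $\tau>0$, we have $C_\tau(x)=\ln\alpha_\tau$ if and only if $\bar H(x|\Gamma_\tau)=0$.
\end{Theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:chain}. If $C_\tau(x)=\ln\alpha_\tau$, then for each $\varepsilon>0$ there is an $m$ such that $F_\tau(\hat P_m)>m(\ln\alpha_\tau-\varepsilon)$ for all large $N$. By Lemma~\ref{lem:dec}, $\bar H(x|\Gamma_\tau)\le\omega(\varepsilon)$.
\end{proof}

\begin{Corollary}\label{cor:two}
For every $\tau>0$ there are sequences $x$ and $x'$ with $\bar H(x)=\bar H(x')$ and $C_\tau(x)>C_\tau(x')$.
\end{Corollary}

\begin{proof}
Choose a rational $\varphi>0$ such that $\varphi\ln\alpha$ is below the capacity of $\Gamma_\tau$. By the channel coding theorem and Fano's inequality \cite{CT06}, there are integers $p$ and $n=\varphi p$, and a set of $\alpha^n$ words of length $p$, whose uniform distribution $P$ satisfies $H(P|\Gamma_\tau)<n\ln\alpha_\tau$. Take a normal sequence over the alphabet $\X^n$. Form $x$ by encoding its symbols with this code, and form $x'$ by padding each symbol with $p-n$ zeros. Both sequences have block entropy $\varphi\ln\alpha$. Theorem~\ref{thm:ach}(a) gives $C_\tau(x)>(1-\varphi)\ln\alpha_\tau$. For $x'$, apply \eqref{eq:conv} to one segment with law $\hat P_{mp}$, in which the padding cells are deterministic. This gives $f_m(x')\le f_{mp}(x')\le(1-\varphi)\ln\alpha_\tau$ for every $m$.
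\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Numerical values.} For a binary alphabet and $\tau=1$, $10$ and $100$, formula \eqref{eq:def} gives $\ln\alpha_\tau\approx0.225$, $0.555$ and $0.674$, against $\ln2\approx0.693$. So a time limit of one hundred flip times costs less than $0.019\,kT$ per symbol on every tape. The constant $K_2$ is about $7.18$, and the lower bound of Theorem~\ref{thm:eff} is about $2.89$.

\paragraph{Power.} At $\tau=2K_\alpha$, the engines of Theorem~\ref{thm:univ} extract, in the limit, at least half of $C(x)$. Their work per cell and per unit of time spent in the cascade is then at least $C(x)/(4K_\alpha)$. Thus the long segments needed for universality do not force the power to vanish.

\paragraph{What remains unrestricted.} The moves of our engines are local, but their energies and barriers depend on the whole segment, as in \cite{M26}. We have not bounded the number of stages or the effort needed to compute the landscapes. If either the number of stages or the range of the interactions is limited, intricate sequences may well be slow fuels.

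\paragraph{Open problems.} The blank tape has the largest absolute loss. Does it also have the largest relative loss, that is, is $C_\tau(x)\ge C(x)\ln\alpha_\tau/\ln\alpha$ for all $x$ and $\tau$? This would identify the best constant in Theorem~\ref{thm:eff}. Also, memory does not change the worst case, but we do not know whether $C^*_\tau(x)=C_\tau(x)$ for every $x$.

\appendix
\section{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

From \eqref{eq:def}, we have $t/2\le w\le t$, so $t\lambda(t)\to0$ as $t\to0$. Also,
\[
\dot w=\frac{1+w}{1+2w},\qquad \frac{d\lambda}{dw}=-\frac{1+2w}{w(1+w)^2},\qquad\text{so that}\qquad\dot\lambda=-\frac1{w(1+w)}.
\]
The function $r\ln(1+r)$ is convex on $(-1,\infty)$. Its tangent at $r=1/w$ has slope $\lambda$ and intercept $-1/[w(1+w)]$, which proves (a).

Write $w_1=w(\tau)$. Then $\dot\theta=(1+w)/[w_1(1+w_1)]=\theta/w$, and
\[
\theta+\dot\theta=\frac{(1+w)^2}{w_1(1+w_1)}\le1+\frac1{w_1}<e^{\lambda(\tau)}.
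\]
By the case of equality in (a), $\dot\theta\ln(1+\dot\theta/\theta)=d(\lambda\theta)/dt$, and (b) follows.

Multiply \eqref{eq:tangent}, with $r=2/t$, by $t^2$ and integrate. This gives $\tau^2\lambda(\tau)\le\int_0^\tau2t\ln(1+2/t)\,dt\le4\tau$. Finally, $w\sim\tau/2$ and $\lambda\sim2/w$ as $\tau\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:prot}}\label{app:prot}

Write the integrand of \eqref{eq:work} as $\sum_z\mu_t(z)g_t(z)$, and note that $\max_z|g_t(z)|$ is integrable. Replace the protocol by an idle stage on $(0,\delta]$. On each interval of a fine partition of $[\delta,\tau]$, replace $(E_t,M_t)$ by its value at one point of the interval. The result is an engine in $\Eng_\tau(m,1)$, whose expected work is \eqref{eq:work} with the new energies and rates. As the mesh and then $\delta$ tend to zero, the new rates and the new $g_t$ converge to the original ones in $L^1$. The $\ell^1$ distance between the two laws of the segment is at most a constant times the $L^1$ distance between the rates, uniformly in $t$. Hence the work converges. \qed

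\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

All constants in this appendix are positive and depend only on $\alpha$ and $\tau$.

\emph{Step 1: two functions of a single cell.} Call the input letter of the cell $0$. For $t\in[\tau/2,\tau]$, let $R_t$ be the law on $\X$ with $R_t(y)=\theta(t)e^{-\lambda(\tau)}/\alpha_\tau$ for all $y\ne0$. Thus $R_\tau=\Gamma_\tau(\cdot|0)$. Put $r=\dot\theta/\theta$ and $\rho=R_t(y)/R_t(0)$ for $y\ne0$. Since $R_t(0)\ge1/\alpha_\tau$, \eqref{eq:sched} gives $(1+r)\rho<1$.

For a law $\mu$ on $\X$ and rates $M_{yy'}\in[0,1]$, put $A_{yy'}=\mu_yM_{yy'}$ and $\dot\mu_y=\sum_{y'\ne y}(A_{y'y}-A_{yy'})$. Define
\begin{align*}
\Psi_0&=\sum_{y\ne y'}A_{yy'}\ln\frac{A_{yy'}}{A_{y'y}}-\frac d{dt}\bigl[\lambda(t)(1-\mu_0)\bigr],\\
\Psi_1&=\sum_{y\ne y'}A_{yy'}\ln\frac{M_{yy'}}{M_{y'y}}-\frac d{dt}\Bigl[\lambda(t)(1-\mu_0)+\sum_y\mu_y\ln R_t(y)\Bigr].
\end{align*}
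The derivatives are expanded by the product rule, terms with $A_{yy'}=0$ vanish, and the value $+\infty$ is allowed. Both functions are lower semicontinuous and bounded below on the compact set of triples $(t,\mu,M)$.

In $\Psi_0$, an unordered pair of nonzero letters with fluxes $A$ and $B$ contributes $(A-B)\ln(A/B)\ge(A-B)^2$. The pair $\{0,y\}$, with $A=A_{0y}$ and $B=A_{y0}\le\mu_y$, contributes
\[
\Bigl[(A-B)\ln\frac AB-\lambda(A-B)-\dot\lambda B\Bigr]+|\dot\lambda|(\mu_y-B).
\]
For $B>0$, Lemma~\ref{lem:calc}(a) shows that the bracket has its minimum, $0$, at $A=(1+r)B$, and its second derivative in $A$ is at least $1/A$. For $B=0$, the bracket is infinite unless $A=0$. Hence
\begin{equation}\label{eq:coerc}
\Psi_0\ge c_1\sum_{y\ne0}\Bigl\{[A_{0y}-(1+r)\mu_y]^2+[A_{y0}-\mu_y]^2\Bigr\}+c_1\sum_{y,y'\ne0}(A_{yy'}-A_{y'y})^2.
\end{equation}
In particular, $|\dot\mu_y-r\mu_y|\le c_2\sqrt{\Psi_0}$ for $y\ne0$. Let
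\[
S=r\sum_{y\ne0}\Bigl[\mu_y\ln\frac{\mu_y}{\rho\mu_0}-\mu_y+\rho\mu_0\Bigr],
\]
which is positive unless $\mu=R_t$. If $\mu$ has full support, subtracting the two definitions gives
\begin{equation}\label{eq:diff}
\Psi_1=\Psi_0+S+\sum_{y\ne0}(\dot\mu_y-r\mu_y)\ln\frac{\mu_y}{\rho\mu_0}.
\end{equation}
If $\Psi_0=0$, then \eqref{eq:coerc} forces $\mu_0>0$, $A_{y0}=\mu_y$, $A_{0y}=(1+r)\mu_y$, and zero net flux between nonzero letters. Substituting these values gives $\Psi_1=S$, whatever the support of $\mu$.

\emph{Step 2: a local inequality.} Let $\Psi_\eta=(1-\eta)\Psi_0+\eta\Psi_1$. We claim that for some $\eta\in(0,1)$ and $c_0>0$,
\begin{equation}\label{eq:local}
\Psi_\eta\ge c_0\cdot1\{M_{0y}\ge M_{y0}\text{ for some }y\ne0\}.
\end{equation}
Write $v=\|\mu-R_t\|$, and fix $v_0>0$ so small that $\mu\ge R_t/2$ whenever $v\le v_0$. In that region, $S\ge c_3v^2$, and the last sum in \eqref{eq:diff} is at least $-c_4v\sqrt{\Psi_0}$. For small $\eta$, it follows that $\Psi_\eta\ge\frac12\Psi_0+\frac12\eta c_3v^2$. This vanishes only if $\mu=R_t$ and $\Psi_0=0$, and then $M_{0y}=(1+r)\rho<1=M_{y0}$ for all $y\ne0$.

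In the region $v\ge v_0$, the set where $\Psi_1\le0$ is compact. By Step~1, $\Psi_0$ does not vanish on this set, so it has a positive lower bound there. As $\Psi_1$ is bounded below, $\Psi_\eta>0$ throughout the region when $\eta$ is small.

Thus $\Psi_\eta$ is nonnegative, and it is positive on the compact set named in \eqref{eq:local}. Lower semicontinuity gives the claim.

\emph{Step 3: summing over the cells.} Take an engine whose work on $P$ exceeds $m(\ln\alpha_\tau-\varepsilon)$, and pad it with an idle stage to total time $\tau$. Fix an input segment $a$. Let $Z_t$ be the content at time $t$, let $W_t$ be the expected work up to that time, and let $D_t$ be the divergence of the law of $Z_t$ from the product of the laws $R_t$ centered at the letters of $a$. Put
\[
\Phi_t=H(Z_t)-W_t-\lambda(t)\,\E\,d(a,Z_t).
\]
The argument of Section~\ref{sec:conv} shows that $\Phi_t\ge0$. Moreover,
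\begin{equation}\label{eq:deficit}
\Phi_\tau+D_\tau=m\ln\alpha_\tau-W_\tau.
\end{equation}
For each cell and each content of the other cells, evaluate $\Psi_0$ and $\Psi_1$ at the conditional law of the cell and its current rates. Average over the other cells and sum over the cells. By the computation that led to \eqref{eq:balance}, the results are $\dot\Phi_t$ and $\dot\Phi_t+\dot D_t$, respectively.

Define a decoder at time $t$ as follows. With the other cells as in $Z_t$, it declares cell $i$ to be the letter $y$ for which $M_{yy'}<M_{y'y}$ for all $y'\ne y$. There is at most one such letter, and if there is none, the decoder guesses. This rule does not depend on $a$. By \eqref{eq:local} and \eqref{eq:deficit}, its expected number $n_t(a)$ of errors satisfies
\[
c_0\int_{\tau/2}^\tau n_t(a)\,dt\le\Phi_\tau+\eta D_\tau\le m\ln\alpha_\tau-W_\tau.
\]

\emph{Step 4: conclusion.} Now let the input be $U\sim P$, and assume, as we may, that $\sqrt\varepsilon\le\tau/2$. The average of \eqref{eq:deficit} over the input is less than $m\varepsilon$. So there is a $t\in[\tau-\sqrt\varepsilon,\tau]$ at which $U$ is decoded from $Z_t$ with at most $m\sqrt\varepsilon/c_0$ errors on average. By \eqref{eq:kin}, $\E\,d(Z_t,Z_\tau)\le(\alpha-1)m\sqrt\varepsilon$.

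Marton's inequality \cite{Ma86} states that a law $\mu$ and a product law $R$ on $\X^m$ can be coupled with expected Hamming distance at most $\sqrt{mD(\mu\|R)/2}$. Apply it for each value of $U$, and use \eqref{eq:deficit} and Jensen's inequality. This couples $Z_\tau$ with an output $V$ of $\Gamma_\tau$ on the input $U$, so that $\E\,d(Z_\tau,V)\le m\sqrt{\varepsilon/2}$. Fano's inequality, applied to each cell, now gives
\[
H(U|V)\le H(Z_t|V)+H(U|Z_t)\le m\,\omega(\varepsilon),
\]
with $\omega(\varepsilon)=O(\sqrt\varepsilon\ln(1/\varepsilon))$ as $\varepsilon\to0$. \qed

\end{document}
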